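# Absorbing Outliers with Low Rank: The Worst-case Error of Low-precision plus Low-rank Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Matching error bounds for low-precision plus low-rank approximation, $W\approx\delta Q+LR$, are known for flat weight matrices. We ask what the low-rank term can do about outliers, including scattered outliers of full rank. We prove that every integer matrix $Z$ is exactly a $\{-1,0,1\}$-matrix plus a matrix of rank $O(\|Z\|_F\log^4(2+\|Z\|_F))$, which is optimal up to the logarithm. With $2B+1$ quantization levels and rank $r$, we then find the worst-case relative error over three classes, when $r$ is not too large.

- Over all $N\times N'$ matrices it is $\min\{1,\sqrt{NN'}/(rB)\}$ up to absolute constants. Previous lower bounds were of order $1/B$.
- Over matrices with $k$ nonzero entries it is $\min\{1,\sqrt k/(rB)\}$ up to logarithms.
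- Every $N\times N$ Toeplitz matrix is within relative error $N^{-1/2+\gamma}$ of a scaled one-bit matrix plus a matrix of rank $N^{1-c(\gamma)}$, and the exponent $1/2$ is optimal.

## 1 Introduction

A weight matrix of a trained network is often compressed by writing it as a sum of cheap pieces. Each piece has a customary job. A low-precision matrix $Q$ carries the bulk of the entries, a low-rank matrix $LR$ carries a few dominant directions [14], and a sparse matrix $S$ carries the scattered large entries, or outliers [6].

Zhang and Saab [19] analyzed the format $Q+LR$. For an alphabet with $2B+1$ levels, their lower bound has order $1/B$, and it is essentially the same for general matrices as for flat ones. Their matching upper bound assumes flatness. Saab, Zhang and Zhang [17] later removed the norm constraint on $LR$ from the lower bound. These results leave the effect of outliers undetermined.

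At first sight a low-rank term can do little about scattered outliers. A diagonal matrix with entries spread over $[1,2]$ has no dominant directions, and a truncated SVD removes only $r$ of its entries. This suggests the following question.

> *Can the low-rank term do the job of the sparse term, and how much error do outliers cause when it is used in the best possible way?*

We show that it can. The correction should not approximate the outliers. It should exchange each of them for many small integer entries, which $Q$ then stores without error.

**Notation.** Throughout, $r$ and $B$ are positive integers. The norm $\|\cdot\|_\infty$ is entrywise, $\|v\|$ is the Euclidean norm, and $\log$ has base two. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants. A triple $(\delta,Q,\Lambda)$ is *admissible* if $\delta>0$, $Q$ is an integer matrix with $\|Q\|_\infty\le B$, and $\operatorname{rank}\Lambda\le r$. Admissibility passes to submatrices. We study
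$$
\mathcal E_{B,r}(W):=\inf_{(\delta,Q,\Lambda)\text{ admissible}}\|W-\delta Q-\Lambda\|_F .
$$
This is the distance to the additive class of [17]. The class $\mathbb S_B^{r,\rho}$ of [19] also requires $\|\Lambda\|_F\le\rho$, so our lower bounds apply to it for every $\rho$.

**Layer-wise reconstruction.** Let $W\in\mathbb R^{N\times N'}$, and let the calibration matrix $X$ have singular values $\sigma_1\ge\dots\ge\sigma_N$. With a correction of rank $2r$,
$$
\sigma_N\,\mathcal E_{B,2r}(W)\le\inf\|X(W-\delta Q-\Lambda)\|_F\le\sigma_{r+1}\,\mathcal E_{B,r}(W).
$$
For the second inequality, add to $\Lambda$ the projection of the residual onto the top $r$ right singular vectors of $X$. Under the assumption $\sigma_{r+1}\lesssim\sigma_N$ of [19, Section 4.4], our worst-case rates therefore become layer-wise rates after multiplication by $\sigma_N$.

### 1.1 Contributions and Roadmap

- **Lower bounds from two scales.** Section 3 builds hard matrices from two blocks. The first forces a large step $\delta$, and the second cannot be approximated with that step.

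- **Exact absorption of outliers.** Theorem 4.2 brings any integer matrix $Z$ into the range $[-B,B]$ by subtracting an *integer* matrix of rank about $\|Z\|_F/B$. Lemma 4.1 is a one-bit version for sparse matrices.

- **The worst-case error.** Theorem 4.5 determines the minimax error over the Frobenius ball, the quantity bounded in [17, 19], up to absolute constants. It exceeds their bounds by a factor of order $\min\{B,\sqrt{NN'}/r\}$. The same theorem settles the sparse case up to logarithms.

- **One bit for convolutions.** Section 5 applies the one-bit construction to Toeplitz and cosine matrices, which can be dense, flat and well conditioned.

## 2 Related Work

The closest works are [17] and [19]. Their lower bounds compare the volume of the unit ball with that of a cover of the approximating class. Such a comparison gives at most order $1/B$ and does not detect spiky matrices. We use it in Lemma 3.2, after first reducing the number of relevant matrices $Q$. Gao [9] studies integer plus low-rank approximation with unbounded integers, where integrality of minors is an obstruction. Lemma 3.1(b) uses the same principle.

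**Entrywise approximation.** Random projections give real low-rank matrices that approximate full-rank ones entrywise; see Alon [2] and Udell and Townsend [18]. Rounding the remainder creates an error in every entry, including those where $W$ vanishes. This is why we need integer corrections.

Lemma 4.1 starts from the classical Gram matrix of lines in an affine plane; see Bukh [3] on low-rank matrices with few distinct entries. Lemma 4.3 uses hashing as in the count-min sketch [5]. Theorem 4.4 combines the width estimate of Kashin [13] and Garnaev and Gluskin [10] with the dyadic allocation of dimensions that is standard in width theory. Kashin's theorem was applied to quantization in [15].

**Matrix rigidity.** Alman and Williams [1] showed that Walsh–Hadamard matrices are sparse plus low-rank. Dvir and Liu [8] did so for Fourier and Toeplitz matrices, and Malykhin [16] obtained approximations of rank $N^{1-c}$ to Fourier matrices in an $L_1$-type metric. Lemma 5.2 is a tool of this kind. We prove it because we need simultaneous control of the sparse part and the remainder. The contribution of Section 5 is the passage to a one-bit matrix with the optimal error exponent.

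## 3 Information Theoretic Lower Bounds

As a warm-up, we show that a multiple of the identity constrains the step from both sides.

**Lemma 3.1.** *Let $a>0$, let $(\delta,Q,\Lambda)$ be admissible of size $n\times n$, and put $E=aI_n-\delta Q-\Lambda$.*

*(a) If $n\ge2r$ and $\|E\|_F\le a\sqrt n/5$, then $\delta\ge a/(2B\sqrt n)$.*

*(b) If $n\ge4r\log(2nB)$ and $\delta\ge8a$, then $\|E\|_F\ge a\sqrt n/2$.*

*Proof.* (a) By the Eckart–Young theorem, $\|aI_n-\Lambda\|_F\ge a\sqrt{n/2}$. Hence
$$
\delta Bn\ge\|\delta Q\|_F\ge a\sqrt{n/2}-a\sqrt n/5\ge a\sqrt n/2 .
$$

(b) Suppose $\|E\|_F<a\sqrt n/2$, and put $Y=\delta Q+\Lambda$. Then $\|Y\|_F\le\frac32a\sqrt n$, and Eckart–Young gives $\operatorname{rank}Y\ge3n/4$. So $\operatorname{rank}Q=r+u$ with $u\ge3n/4-2r\ge n/4$. Moreover,
$$
\sum_{i>r}\sigma_i(Q)^2\le\frac{\|Y\|_F^2}{\delta^2}\le\frac{9n}{256}\le\frac{9u}{64}.
$$
By the AM–GM inequality, the product of the nonzero singular values of $Q$ is at most
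$$
(nB)^r(3/8)^u<(nB)^r2^{-n/4}<1 .
$$
But the square of this product is the sum of the squared minors of order $r+u$, which is a positive integer. ∎

The next lemma is the volume argument of [17, 19], for an arbitrary set of codewords. It is proved in Appendix A.1.

**Lemma 3.2.** *Let $d=nn'$ and $M\ge2$, and let $\mathcal C\subset\mathbb R^{n\times n'}$ have at most $M^d$ elements. Assume $8r\log(6000M)\le\min\{n,n'\}$. Let $G$ have independent standard Gaussian entries. With probability at least $1/2$, both $\|G\|_F\le2\sqrt d$ and*
$$
\|G-\delta Q-\Lambda\|_F>\frac{\sqrt d}{100M}\qquad\text{for all }\delta>0,\ Q\in\mathcal C,\ \operatorname{rank}\Lambda\le r .
$$

**Theorem 3.3 (General matrices).** *There is an absolute constant $c_0>0$ such that, if $r\log(2B)\le c_0\min\{N,N'\}$, then*
$$
\sup_{W\in\mathbb R^{N\times N'},\ \|W\|_F\le1}\mathcal E_{B,r}(W)\gtrsim\min\Big\{1,\frac{\sqrt{NN'}}{rB}\Big\}.
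$$

**Remark.** Plain rounding gives a flat matrix relative error $O(1/B)$. Thus, for the same small error, the worst matrices need $\log(\sqrt{NN'}/r)-O(1)$ additional bits per entry. In particular, no algorithm can achieve the upper bound of [19] without a flatness assumption.

*Proof.* Put $n=N-2r$, $n'=N'-2r$ and $d=nn'$. For small $c_0$ we have $n\ge N/2$ and $n'\ge N'/2$. Let $\mathcal C$ consist of the integer $n\times n'$ matrices with entries in $[-B,B]$ that lie within Frobenius distance $\sqrt d/4$ of a matrix of rank at most $r$.

We claim that $|\mathcal C|\le16^d$. By [19, Lemma 3.4], which is based on [4], the matrices of rank at most $r$ and Frobenius norm at most $\rho$ have an $\epsilon$-net of size at most
$$
(10\rho/\epsilon)^{r(n+n'+1)+1}\qquad(0<\epsilon\le\rho). \tag{1}
$$
Take $\rho=2B\sqrt d$ and $\epsilon=\sqrt d/4$. For small $c_0$ the net has at most $2^d$ points. After rounding these points entrywise to integers, every member of $\mathcal C$ is within $\sqrt d$ of one of them. An integer vector of Euclidean norm at most $\sqrt d$ has $\ell_1$ norm at most $d$, so $\mathbb Z^d$ contains at most $2^d\binom{2d}{d}\le8^d$ such vectors. This proves the claim.

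Fix $G$ satisfying the conclusions of Lemma 3.2 with $M=16$, and define the block diagonal matrix
$$
W=\frac{I_{2r}}{\sqrt{2r}}\oplus\frac{\eta G}{\sqrt d},\qquad \eta=\frac1{48}\min\Big\{1,\frac{\sqrt d}{rB}\Big\}.
$$
Then $\|W\|_F\le\sqrt2$. Consider an admissible triple with error at most $\eta$. Lemma 3.1(a), applied to the first block, gives $\delta\ge1/(4rB)$. The second block of $Q$ is therefore within $3\eta/\delta\le\sqrt d/4$ of the second block of $-\Lambda/\delta$, so it belongs to $\mathcal C$. By the choice of $G$, the error is at least $\eta/1600$. Rescaling $W$ finishes the proof. ∎

For sparse matrices, the hard example is explicit.

**Theorem 3.4 (Sparse matrices).** *If $k\ge6r\log(2kB)$, there is a $k\times k$ diagonal matrix $W$ with $\|W\|_F\le1$ and*
$$
\mathcal E_{B,r}(W)\gtrsim\min\Big\{1,\frac{\sqrt k}{rB}\Big\}.
$$

*Proof.* Put $n=k-2r$, so that $n\ge2k/3$ and $n\ge4r\log(2nB)$. Take
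$$
W=\frac{I_{2r}}{\sqrt{2r}}\oplus aI_n,\qquad a=\min\Big\{\frac1{32rB},\frac1{\sqrt n}\Big\}.
$$
Its norm is at most $\sqrt2$. If an admissible triple has error at most $1/5$, then $\delta\ge1/(4rB)\ge8a$ by Lemma 3.1(a). Its error is then at least $a\sqrt n/2$ by Lemma 3.1(b). Now rescale. ∎

Recall that $W$ is *Toeplitz* if $W_{ij}=w_{i-j}$ for some sequence $w$.

**Theorem 3.5 (Toeplitz matrices).** *Let $\mathcal T_{B,r}(N)$ be the supremum of $\mathcal E_{B,r}(W)$ over real $N\times N$ Toeplitz matrices with $\|W\|_F\le1$, where $N\ge2$.*

*(a) If $\lfloor N/2\rfloor\ge4r\log(NB)$, then $\mathcal T_{B,r}(N)\ge1/(50B\sqrt N)$.*

*(b) If $r\log(2B)\le c_0\sqrt N$ for a small absolute constant $c_0$, then $\mathcal T_{B,r}(N)\gtrsim1/B$.*

*Proof.* (a) Put $n=\lfloor N/2\rfloor$ and $a=1/(16B\sqrt n)$. Let $w_0=1$ and $w_n=a$, with all other $w_t$ zero. Then $\|W\|_F\le\sqrt{2N}$, and $W$ contains both $I_n$ and $aI_n$ as submatrices. By Lemma 3.1, either the error exceeds $\sqrt n/5$, or $\delta\ge8a$ and the error is at least $1/(32B)$. Now rescale.

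(b) We use the tiling of Goldreich and Tal [11]. Let the $w_t$ be independent standard Gaussians, and put $m=\lfloor\sqrt N\rfloor$. In the leading $m^2\times m^2$ submatrix, group the rows by residue modulo $m$ and the columns into intervals of length $m$. This gives $m^2$ disjoint $m\times m$ submatrices. Within each, all differences $i-j$ are distinct, so the entries are independent.

Lemma 3.2 with $M=2B+1$, applied to each submatrix, gives $\mathbb E\,\mathcal E_{B,r}(W)^2\gtrsim m^4/B^2$. Since $\mathbb E\|W\|_F^2=N^2\le16m^4$, some nonzero realization satisfies $\mathcal E_{B,r}(W)\gtrsim\|W\|_F/B$. ∎

## 4 Absorbing Outliers

We first give a short deterministic construction that shows the mechanism. Section 4.2 treats arbitrary matrices, and Section 4.3 compares the results with the lower bounds.

### 4.1 The One-bit Construction

Lines through a point of a plane meet nowhere else. The sum of the indicators of $K$ such lines is therefore a spike of height $K$ surrounded by zeros and ones. Lines in $K$ fixed directions span a small subspace, and this subspace contains such a spike at every point.

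**Lemma 4.1.** *Let $s,K$ be positive integers. Suppose $Z\in\mathbb Z^{N\times N'}$ has at most $s$ nonzero entries in each row and column, and $\|Z\|_\infty\le KB$. Then*
$$
Z=Q+\Lambda,\qquad Q\in\{0,1,\dots,B\}^{N\times N'},\qquad\operatorname{rank}\Lambda\le2Ks\sqrt N .
$$

*Proof.* Each row shares a nonzero column with at most $s(s-1)$ other rows. Greedy coloring splits the rows into at most $s^2$ classes, within each of which every column has at most one nonzero entry. By Cauchy–Schwarz, it suffices to treat a class of $n$ rows with rank $2K\sqrt n$.

If $n\le K^2$, put these rows into $\Lambda$. Otherwise choose a prime $q\in[\sqrt n,2\sqrt n]$ and identify the rows with distinct points of $\mathbb F_q^2$. Fix $K$ directions. The indicators of the lines in these directions, restricted to our $n$ points, span a subspace $U$ of dimension at most $Kq$. It contains the all-ones vector $\mathbf 1$.

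A column has the form $ze_x$, where $e_x$ is a standard basis vector. Choose weights in $\{0,\dots,B\}$, summing to $|z|$, for the $K$ lines through $x$. The weighted sum of their indicators is
$$
\lambda=|z|e_x+u\in U,\qquad u\in\{0,\dots,B\}^n .
$$
If $z\le0$, write $ze_x=u-\lambda$. If $z>0$, write $ze_x=(B\mathbf 1-u)+(\lambda-B\mathbf 1)$. ∎

### 4.2 Upper Bounds for Arbitrary Matrices

The next theorem makes no assumption on the positions or sizes of the entries.

**Theorem 4.2 (Exact absorption).** *Let $Z$ be an integer matrix of any size, and put $t=\|Z\|_F/B$. There are integer matrices $Q,\Lambda$ with*
$$
Z=Q+\Lambda,\qquad\|Q\|_\infty\le B,\qquad\operatorname{rank}\Lambda\lesssim t\log^4(2+t).
$$

**Remark.** Rank of order $t$ is necessary. For a perfect square $n$, take $Z=2B\sqrt n\,I_n$, so that $t=2n$. Every allowed $Q$ has $\|Q\|_F\le\|Z\|_F/2$, and Eckart–Young gives $\operatorname{rank}\Lambda\ge3n/4$.

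The main step concerns columns of bounded norm. Random buckets replace the lines of Lemma 4.1. Their collisions create new outliers, but fewer than they remove.

**Lemma 4.3.** *Suppose every column of $Z\in\mathbb Z^{n\times n'}$ has norm at most $\nu$, where $\nu\ge1$. There is an integer matrix $\Lambda$ with*
$$
\|Z-\Lambda\|_\infty\le1,\qquad\operatorname{rank}\Lambda\lesssim\nu\sqrt n\,\log^2(2n)\log(2n').
$$

*Proof.* Put $q=\lceil5\nu\sqrt n\rceil$. If $q\ge n$, take $\Lambda=Z$. Assume $q<n$. For $y\in\mathbb Z^n$, let $\bar y$ be $y$ clipped entrywise to $[-1,1]$, and define
$$
A=\|\bar y\|_1,\qquad\Phi=\|y-\bar y\|^2,\qquad V=A+\frac{2n\Phi}{q}.
$$
Starting from a column of $Z$, we aim to reach $\Phi=0$.

*One round.* For each integer level $0\le j\le\log q$, draw $2^j$ uniformly random functions
$$
h:\{1,\dots,n\}\to\{1,\dots,\lceil q/2^j\rceil\},
$$
all independently. Call their level sets buckets. A round has at most $2q(1+\log q)$ buckets, and they do not depend on $y$.

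Suppose $V\le q/2$. Then $\|y-\bar y\|_\infty\le\Phi<q$. Expanding absolute values in binary gives vectors $t_j\in\{-1,0,1\}^n$ with
$$
y-\bar y=\sum_j2^jt_j,\qquad\sum_j4^j\|t_j\|_1\le\Phi .
$$
Define the next state by
$$
y'=y-\sum_j\ \sum_{h\text{ at level }j}\ \sum_{i=1}^n t_j(i)\,\mathbf 1_{h^{-1}(h(i))}.
$$
At coordinate $x$, the terms with $i=x$ sum to $y_x-\bar y_x$. Hence $|y'_x|\le|\bar y_x|+Y_x$, where $Y_x$ counts the triples $(j,h,i)$ with $i\ne x$, $t_j(i)\ne0$ and $h(i)=h(x)$.

For fixed $x$ these collision events are independent, and each one at level $j$ has probability at most $2^j/q$. Thus
$$
\mathbb EY_x\le\Phi/q,\qquad\mathbb E[Y_x(Y_x-1)]\le(\Phi/q)^2 .
$$
For $a\in\{0,1\}$ and an integer $Y\ge0$, we have $(a+Y-1)_+^2\le aY+Y(Y-1)$. Summing over $x$ gives
$$
\mathbb E\Phi'\le\frac\Phi q\Big(A+\frac{n\Phi}q\Big)\le\frac\Phi2,\qquad
\mathbb EA'\le A+\frac{n\Phi}q,\qquad\text{and hence}\qquad\mathbb EV'\le V. \tag{2}
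$$

*Iteration.* Run $T=\lceil\log(4\nu^2)\rceil$ independent rounds, aborting if $V>q/2$ at the start of a round. Initially $A,\Phi\le\nu^2$, so $V\le3n\nu^2/q\le3q/25$.

By (2), the stopped process $V$ is a nonnegative supermartingale. The probability of aborting is therefore at most $6/25$. Also by (2), the expectation of the final $\Phi$, restricted to runs that do not abort, is at most $2^{-T}\nu^2\le1/4$. Since $\Phi$ is an integer, a run ends with $\Phi=0$ with probability at least $1/2$.

*All columns.* Make $\lfloor\log n'\rfloor+1$ independent runs, each starting from $Z$, and use the same functions for all columns. By the union bound, with positive probability each column has a successful run. Let the corresponding column of $\Lambda$ be the total vector subtracted in that run. It is an integer combination of bucket indicators. Since $\nu<q<n$, the total number of buckets is $\lesssim q\log^2(2n)\log(2n')$. ∎

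To pass from column norms to the Frobenius norm, we use a **dyadic partition**. Given a matrix of Frobenius norm $F$, sort its rows and its columns by nonincreasing norm. Fix an integer $m\ge1$ and put $n_j=2^jm$. The positions outside the leading $m\times m$ block are partitioned by the rectangles
$$
[1,2n_j]\times(n_j,2n_j]\qquad\text{and}\qquad(n_j,2n_j]\times[1,n_j],\qquad j\ge0. \tag{3}
$$
After transposing the second rectangle, each has at most $2n_j$ rows and $n_j$ columns, and its columns have norm at most $F/\sqrt{n_j}$. Corrections on different rectangles can be assembled, and the total rank is at most the sum of their ranks.

*Proof of Theorem 4.2.* First let $B=1$ and $F=\|Z\|_F\ge1$. Use (3) with $m=1$, and put the leading entry into $\Lambda$. A nonzero integer column has norm at least one, so only rectangles with $n_j\le F^2$ matter. There are $O(\log(2F))$ of them. Lemma 4.3, with $\nu=F/\sqrt{n_j}$, treats each with rank $O(F\log^3(2F))$.

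For general $B$, put $\beta=\lceil B/2\rceil$ and write $Z=\beta Z'+Z''$, rounding $Z/\beta$ toward zero. Then $\|Z'\|_F\le2t$ and $\|Z''\|_\infty\le\beta-1$. Decompose $Z'=Q'+\Lambda'$ as above, and take $Q=\beta Q'+Z''$ and $\Lambda=\beta\Lambda'$. We have $\|Q\|_\infty\le2\beta-1\le B$. ∎

When integrality is not required, the logarithms can be removed.

**Theorem 4.4.** *For every real matrix $W$ there is a matrix $\Lambda$ of rank at most $r$ with $\|W-\Lambda\|_\infty\lesssim\|W\|_F/r$.*

*Proof.* We use the theorem of Kashin, Garnaev and Gluskin [10, 13]: for $1\le\mu\le n$, there is a $\mu$-dimensional subspace $U\subset\mathbb R^n$ such that
$$
\inf_{u\in U}\|z-u\|_\infty\lesssim\sqrt{\frac{\log(2n/\mu)}{\mu}}\,\|z\|\qquad\text{for all }z\in\mathbb R^n .
$$
Assume $\|W\|_F=1$. If $r<8$, take $\Lambda=0$. Otherwise use (3) with $m=\lfloor r/8\rfloor$, and put the leading block into $\Lambda$. Give each rectangle of index $j$ the rank $\mu_j=\lfloor2^{-j/2}m\rfloor$. The total rank is at most $m+2m/(1-2^{-1/2})<8m$.

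If $\mu_j\ge1$, approximating the columns from the subspace $U$ leaves entries of size
$$
\lesssim\frac1{\sqrt{2^jm}}\sqrt{\frac{(j+1)2^{j/2}}m}\lesssim\frac1m .
$$
If $\mu_j=0$, then $2^j>m^2$, and the entries are already at most $1/m$. ∎

### 4.3 Optimality of the Bounds

**Theorem 4.5 (Worst-case error).**

*(a) If $r\log(2B)\le c_0\min\{N,N'\}$, then*
$$
\sup_{W\in\mathbb R^{N\times N'},\ \|W\|_F\le1}\mathcal E_{B,r}(W)\asymp\min\Big\{1,\frac{\sqrt{NN'}}{rB}\Big\}.
$$
*The same holds for the class $\mathbb S_B^{r,\rho}$ whenever $\rho\ge C\sqrt{NN'}/r$, where $C$ is an absolute constant.*

*(b) Let $W$ range over matrices of any size with $\|W\|_F\le1$ and at most $k$ nonzero entries. If $k\ge6r\log(2kB)$, then*
$$
\min\Big\{1,\frac{\sqrt k}{rB}\Big\}\lesssim\sup_W\mathcal E_{B,r}(W)\lesssim\min\Big\{1,\frac{\sqrt k\,\log^4(2r)}{rB}\Big\}.
$$
*The upper bound holds for all $k,r,B$.*

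*Proof.* The lower bounds are Theorems 3.3 and 3.4. The zero matrix always gives error at most one.

For (a), take $\Lambda$ from Theorem 4.4 and round $W-\Lambda$ with a step $\delta\asymp1/(rB)$ large enough to avoid clipping. The error is at most $\delta\sqrt{NN'}/2$, and $\|\Lambda\|_F\le1+O(\sqrt{NN'}/r)$.

For (b), put $t=c\,r/\log^4(2r)$ with a small absolute constant $c$, and $\delta=1/(Bt)$. Round $W/\delta$ toward zero to obtain $Z$. Then $\|Z\|_F\le Bt$ and $\|W-\delta Z\|_F\le\delta\sqrt k$. Theorem 4.2 represents $Z$ exactly with rank at most $r$. ∎

**Remark (The three formats).** The format $Q+LR$ can simulate both $LR+S$ and $Q+S$. For the first, apply part (b) to $S$ and add the ranks.

For the second, let $W=\delta Q_0+S$ with $\|Q_0\|_\infty\le B$, and put $t=\|S\|_F/(\delta B)$. Apply Theorem 4.2 to $S/\delta$, rounded toward zero. This replaces $S$ by a correction of rank $O(t\log^4(2+t))$ and enlarges the alphabet to $[-2B,2B]$. The error is smaller than $\delta$ at the outlier positions and zero everywhere else.

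## 5 One Bit for Convolutions

The one-bit construction also applies to some matrices that have no outliers. Write $\chi(t)=e^{2\pi it}$, and let
$$
v_\theta=N^{-1/2}\big(\chi(x\theta)\big)_{x=0}^{N-1},\qquad\theta\in\mathbb R .
$$
Let $\mathcal D$ consist of these sinusoids and the standard basis vectors of $\mathbb C^N$.

**Theorem 5.1.** *For every $\gamma\in(0,1)$ there are $c>0$ and $N_0$ with the following property. Let $N\ge N_0$ and $B\le N$, and suppose*
$$
W=\operatorname{Re}\sum_{j=1}^{2N}\alpha_ja_jb_j^\top,\qquad a_j,b_j\in\mathcal D,\quad0\ne\alpha\in\mathbb C^{2N}.
$$
*Put $\epsilon=N^{-3/2+\gamma}\|\alpha\|_1/B$. Then there are $\delta\in(0,\epsilon]$, $Q\in\{0,\dots,B\}^{N\times N}$ and a real $\Lambda$ of rank at most $N^{1-c}$ with $\|W-\delta Q-\Lambda\|_{\rm op}\le\epsilon$.*

We need to know that all sinusoids are nearly sparse modulo one small subspace. This is proved in Appendix A.2.

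**Lemma 5.2.** *For every $\gamma\in(0,1)$ there is $c>0$ such that, for all large $N$, some subspace $U\subset\mathbb C^N$ of dimension at most $N^{1-c}$ has the following property. Every $v\in\mathcal D$ can be written as $v=f+u+\xi$, where $f$ has at most $N^\gamma$ nonzero entries and*
$$
\|f\|\le N^\gamma,\qquad u\in U,\qquad\|\xi\|\le N^{-6}.
$$

*Proof of Theorem 5.1.* Normalize $\|\alpha\|_1=N$, and apply Lemma 5.2 with parameter $\eta=\gamma/12$. Write $a_j=f_j+u_j+\xi_j$ and $b_j=f'_j+u'_j+\xi'_j$. Dropping the $\xi_j$ and $\xi'_j$ changes $W$ by at most $3N^{-5}$ in operator norm. What remains is
$$
\operatorname{Re}\sum_j\alpha_jf_j(f_j')^\top+\operatorname{Re}\sum_j\alpha_ju_j(f'_j+u'_j)^\top+\operatorname{Re}\sum_j\alpha_jf_j(u_j')^\top .
$$
The last two terms each have rank at most $2\dim U$. Call the first term $S$. It has at most $2N^{1+2\eta}$ nonzero entries. Since $\|f_j\|_1,\|f'_j\|_1\le N^{3\eta/2}$, their absolute values sum to at most $N^{1+3\eta}$.

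Put $s=\lceil N^{3\eta}\rceil$. Move into the low-rank term every row or column of $S$ with more than $s$ nonzero entries, and every row containing an entry of absolute value above $N^{4\eta}$. This costs rank at most $5N^{1-\eta}$. Call the remainder $S'$.

Set $K=\lceil N^{1/2-4\eta}\rceil$ and $\delta=N^{4\eta}/(KB)$, and round $S'/\delta$ to the nearest integer matrix $Z$. The rounding error has at most $s$ nonzero entries in each row and column, so
$$
\|S'-\delta Z\|_{\rm op}\le s\delta/2\le N^{-1/2+11\eta}/B .
$$
Since $\|Z\|_\infty\le KB$, Lemma 4.1 represents $Z$ exactly with rank at most $2Ks\sqrt N\le8N^{1-\eta}$. Adding the ranks and the errors proves the theorem for large $N$. ∎

**Corollary 5.3.** *For every $\gamma\in(0,1)$ there is $c>0$ such that the following holds for all large $N$ and all $B\le N$. For every real $N\times N$ Toeplitz matrix $W$ with $\|W\|_F=1$, there are $\delta>0$, $Q\in\{0,\dots,B\}^{N\times N}$ and $\Lambda$ with*
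$$
\operatorname{rank}\Lambda\le N^{1-c},\qquad\|\Lambda\|_F\le3N^\gamma,\qquad\|W-\delta Q-\Lambda\|_{\rm op}\le\frac{N^{-1+\gamma}}B .
$$
*Consequently, for $r=\lfloor N^{1-c}\rfloor$,*
$$
\frac1{50B\sqrt N}\le\mathcal T_{B,r}(N)\le\frac{N^\gamma}{B\sqrt N}.
$$

*Proof.* Put $\eta=\gamma/2$. The diagonals with fewer than $N^{1-\eta}$ entries lie in two corner blocks. Move them into $\Lambda$, at a cost of rank $2N^{1-\eta}$. The remaining sequence satisfies $\|w\|^2\le N^{\eta-1}$, and we may assume that it is nonzero.

Regard $w$ as a function on $\mathbb Z_{2N}$ with $w_N=0$, and write $w_t=\sum_j\hat w_j\chi(t\theta_j)$, where $\theta_j=j/(2N)$. Parseval's identity and Cauchy–Schwarz give $\|\hat w\|_1\le\|w\|$. The remaining matrix equals $\sum_jN\hat w_j\,v_{\theta_j}v_{-\theta_j}^\top$. Apply Theorem 5.1 with parameter $\eta$ and $\|\alpha\|_1\le N^{1/2+\eta/2}$.

This gives the rank and error bounds. It also gives $\|\delta Q\|_F\le\delta BN\le N^\gamma$, and hence the bound on $\|\Lambda\|_F$. The last assertion follows from $\|\cdot\|_F\le\sqrt N\|\cdot\|_{\rm op}$ and Theorem 3.5(a). ∎

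**Remark (Comparison with flat matrices).** For $B=1$, the matrix $Q$ uses one bit per entry. With $r=N^{1-c}$ and $\rho=3N^\gamma$, the lower bound of [19] for flat matrices is still a positive constant. Yet all Toeplitz matrices have polynomially small error. So does the orthonormal discrete cosine matrix, by Theorem 5.1 with $\|\alpha\|_1\le\sqrt2N$, although it is flat and all its singular values are equal. Since the error is controlled in operator norm, one decomposition serves every calibration matrix.

## 6 Conclusions and Future Work

A low-rank correction can absorb outliers of full rank, and an integer correction does so without adding rounding error elsewhere. Together with the two-scale lower bounds, this determines the worst-case error for general matrices up to constants, for sparse matrices up to logarithms, and for Toeplitz matrices up to a factor $N^\gamma$.

These are statements about approximation power with one global step. They do not save storage relative to listing the entries of a sparse matrix or the diagonals of a Toeplitz matrix, and the constant $c(\gamma)$ in Section 5 is very small.

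Three questions remain open. We do not know whether the logarithms in Theorem 4.2 can be removed. The hard matrix in Theorem 3.4 has size $k\times k$, and we have not determined the sparse rate for every fixed pair of dimensions. Finally, at fixed $B$, the rank at which the error for Toeplitz matrices starts to vanish lies between order $\sqrt N$ and $N^{1-c}$.

## Appendix A: Proofs

### A.1 Proof of Lemma 3.2

Put $\epsilon=1/(100M)$. By Markov's inequality, $\|G\|_F\le2\sqrt d$ with probability at least $3/4$. On this event, any $Y=\delta Q+\Lambda$ within $\epsilon\sqrt d$ of $G$ has $\|Y\|_F\le3\sqrt d$.

For each $Q$, let $Q^\circ$ be $Q$ minus a fixed best rank-$r$ approximation. Then $\|\delta Q^\circ\|_F\le\|Y\|_F\le3\sqrt d$. Hence
$$
Y=\delta Q^\circ+\Lambda',\qquad\operatorname{rank}\Lambda'\le2r,\qquad\|\Lambda'\|_F\le6\sqrt d .
$$
Cover the segment of possible $\delta Q^\circ$ at radius $\epsilon\sqrt d$, and do the same for $\Lambda'$ using (1). For fixed $Q$, the possible $Y$ are then covered by at most
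$$
(60/\epsilon)^{2r(n+n'+1)+2}\le(6000M)^{8r\max\{n,n'\}}\le2^d
$$
balls of radius $2\epsilon\sqrt d$.

The unit ball of $\mathbb R^d$ has volume at most $(2\pi e/d)^{d/2}$. Thus any ball of radius $3\epsilon\sqrt d$ has Gaussian measure at most $(3\sqrt e\,\epsilon)^d\le(5\epsilon)^d$. By the union bound, $G$ is within $\epsilon\sqrt d$ of a possible $Y$ with probability at most $M^d2^d(5\epsilon)^d=10^{-d}$. Finally, $3/4-10^{-d}\ge1/2$. ∎

### A.2 Proof of Lemma 5.2

For a basis vector take $f=v$. For a sinusoid we first resample each digit on a slightly larger grid, an idea from [7, 12]. We then interpolate on a concentration window, adapting the polynomial method of [1].

Put $\eta=\gamma/12$ and $a=\lceil9/\eta^2\rceil$. Fix a smooth function $\psi$, equal to one on $[0,1]$ and compactly supported in $(-1/a,1+1/a)$. Below, $C$ denotes constants that depend only on $\eta$.

Let $b$ be a multiple of $a$, put $p=b+b/a$, and let $\ell$ be the least integer with $b^\ell\ge N$. Since $\ell\le1+\log_bN$, we can fix $b$ so large that, for all large $N$ and each of the constants $C$ below,
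$$
C^\ell\le N^\eta,\qquad p^\ell\le2^\ell bN\le N^{1+\eta}. \tag{4}
$$

**Resampling.** Define $g(t)=p^{-1}\sum_{x\in\mathbb Z}\psi(x/b)\chi(xt)$. For an integer $0\le x<b$ and any real $\varphi$,
$$
\sum_{y=0}^{p-1}g(\varphi-y/p)\,\chi(xy/p)=\sum_{x'\equiv x\ (\mathrm{mod}\ p)}\psi(x'/b)\,\chi(x'\varphi)=\chi(x\varphi). \tag{5}
$$
Poisson summation and the rapid decay of $\hat\psi$ give $|g(t)|\le C(1+b\operatorname{dist}(t,\mathbb Z))^{-2/\eta}$. The points $y/p$ are $1/(2b)$-separated modulo one. So, uniformly in $\varphi$ and $b$,
$$
\sum_y|g(\varphi-y/p)|\le C,\qquad\sum_y|g(\varphi-y/p)|^\eta\le C .
$$

For $y\in\mathbb Z_p^\ell$, set $G(y)=\prod_{j=0}^{\ell-1}g(b^j\theta-y_j/p)$. By (4), both $\|G\|_1$ and $\sum_y|G(y)|^\eta$ are at most $N^\eta$.

Let $F=p^{-1/2}(\chi(xy/p))_{x,y\in\mathbb Z_p}$ be the unitary Fourier matrix. Let $J$ restrict a function on $\mathbb Z_p^\ell$ to the base-$b$ digit strings of $0,\dots,N-1$. Applying (5) to each digit gives
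$$
v_\theta=\kappa JF^{\otimes\ell}G,\qquad\kappa=(p^\ell/N)^{1/2}\le N^\eta .
$$
Let $\tilde G$ retain only the entries of $G$ of modulus at least $N^{-7}$. It has at most $N^{8\eta}$ nonzero entries, and
$$
\|G-\tilde G\|_1\le N^{-7(1-\eta)}\sum_y|G(y)|^\eta\le N^{-7+8\eta}. \tag{6}
$$

**Interpolation.** Since $F$ is unitary and $F^4=I$, we can write $F=i^H$, where $H$ is Hermitian with eigenvalues in $\{0,1,2,3\}$. Let $\mathcal H$ be the sum of the $\ell$ operators that apply $H$ to a single tensor factor. Then $F^{\otimes\ell}=i^{\mathcal H}$.

A uniformly chosen eigenvalue of $\mathcal H$ is a sum of $\ell$ independent variables in $[0,3]$. Let $t_0,\dots,t_0+D$ be the integers in $[0,3\ell]$ within $\eta\ell$ of its mean, so that $D\le2\eta\ell$. By the binomial theorem, the polynomial
$$
P(t)=i^{t_0}\sum_{j=0}^D(i-1)^j\binom{t-t_0}{j}
$$
equals $i^t$ at these integers. We need three properties of $P(\mathcal H)$.

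First, Hoeffding's inequality and $p^\ell\le bNe^{\eta^2\ell/9}$ give
$$
\operatorname{rank}\big(F^{\otimes\ell}-P(\mathcal H)\big)\le2e^{-2\eta^2\ell/9}p^\ell\le2bNe^{-\eta^2\ell/9}\le N^{1-c}
$$
for large $N$, with $c=\eta^2/(10\ln b)$.

Second, for integers $t\in[0,3\ell]$, each binomial coefficient in $P(t)$ has modulus at most $2^{4\ell}$. Hence $\|P(\mathcal H)\|_{\rm op}\le C^\ell\le N^\eta$.

Third, $P(\mathcal H)$ is a sum of operators that each act on at most $D$ tensor factors. Each of its columns therefore has at most $2^\ell p^D\le N^{4\eta}$ nonzero entries.

**Conclusion.** Let $U$ be the range of $J(F^{\otimes\ell}-P(\mathcal H))$, which does not depend on $\theta$. Set
$$
f=\kappa JP(\mathcal H)\tilde G,\qquad u=\kappa J\big(F^{\otimes\ell}-P(\mathcal H)\big)\tilde G,\qquad\xi=\kappa JF^{\otimes\ell}(G-\tilde G).
$$
Then $v_\theta=f+u+\xi$ and $u\in U$. The vector $f$ has at most $N^{12\eta}=N^\gamma$ nonzero entries and norm at most $N^{3\eta}$. By (6), $\|\xi\|\le N^{-7+9\eta}\le N^{-6}$. ∎
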